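# Query Stability in Positive Data-Aware Business Processes with Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query is stable if the business processes that write into a database cannot change its answer. Savković, Marengo and Nutt showed that, for conjunctive queries and insert-only processes without negation, stability is decidable in polynomial time in the data. In their model, any number of process instances may carry the same input record. We determine what remains of this result when input records must satisfy keys.

We classify all record formats, given by sorted attributes and a set of minimal keys. Stability is undecidable if two keys are composite, or if a key contains one attribute but omits another of the same sort. In the remaining formats with keys, data complexity is coNP-complete if all keys are single attributes, and ExpTime-complete if one key is composite.

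In particular, merely forbidding identical records raises data complexity from PTime to ExpTime, for records with at least two attributes. It raises process complexity from ExpTime to 2ExpTime if the record length is unbounded. Changing the answer may then require doubly exponentially many new values, even for a fixed process and query.

## 1 Introduction

A report computed from a database is of limited use if ongoing business may still alter it. Savković, Marengo and Nutt [14] formalized this concern as *query stability* in *monotonic data-aware business processes* (MDBPs). Instances of a process move through a net, read the database, and insert facts. New instances may arrive at any time and bring new values.

Stability is undecidable in general. For conjunctive queries and *positive* processes, which do not use negation, it reduces to Datalog evaluation and has polynomial data complexity. The reduction merges new values into a few representatives. It then lets instances with these values take every available path.

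For example, consider a process in which the application of a student for a course is either accepted or rejected. Let $Q$ ask for the students who were both accepted and rejected for the same course. One expects $Q$ to stay empty. In the model of [14] it need not, because two instances with identical records can take different branches. A real system would declare (*student*, *course*) a key of the applications, or give each application a unique number. Under such a key a choice, once made, excludes its alternatives, and new values can no longer be merged.

**Approach.** We ask how far the results for positive processes extend to this setting. (1) Which keys preserve decidability? (2) Which preserve tractability? (3) Can the abstraction be repaired by using more representatives?

(1) **Decidability.** We describe input records by *formats*, which give each attribute a sort and list the minimal keys (Sections 2 and 3). Stability is decidable exactly for the *flat* formats: no key separates two attributes of the same sort, and at most one key is composite (Sections 4 and 5). Applications with the keys {*student*, *course*} and {*number*} are flat if these attributes have their own sorts. Room bookings with the keys {*room*, *slot*} and {*lecturer*, *slot*} are not.

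(2) **Complexity.** Every key makes stability at least coNP-hard in the data (Section 6). A composite key makes it ExpTime-hard, which rules out polynomial algorithms unconditionally (Section 7). This includes the weakest key of all, the entire record.

(3) **Abstraction.** Without keys, linearly many new values suffice to witness instability [14]. For flat formats and a fixed process and query, the worst case is exponential with single-attribute keys and doubly exponential with a composite key (Section 8).

Sections 9 and 10 discuss related work and open questions.

## 2 Monotonic Data-Aware Business Processes with Keys

We recall the positive MDBPs of [14] and then add keys.

**Notation.** Constants come from the disjoint union of an infinite set $\mathit{dom}$ and the set $\mathbb Q^+$ of *timestamps*. A database is a finite set of facts. Conjunctive queries may compare a variable with a constant timestamp. Every variable of a query or rule must occur in a relational atom of its body.

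**Process Model.** A process model $\mathcal P$ is a finite directed multigraph of *places* and *transitions*, with a distinguished place $\mathit{start}$. Each transition $t$ carries an *execution condition* $E_t$, which is a Boolean conjunctive query. It also carries a *writing rule* $W_t$ of the form $R(\bar u)\leftarrow B_t$, with a conjunctive body. Conditions and bodies may use a special $n$-ary relation $\mathit{In}$, which is not a database relation.

**Configuration.** A configuration consists of a finite set $\mathcal I$ of *instances*, a database $\mathcal D$, and the current time. Each instance is at some place and has an unchangeable *record* $r$. This is an $n$-tuple whose last component is a timestamp. An MDBP $\mathcal B=\langle\mathcal P,\mathcal I,\mathcal D,\tau_0\rangle$ is a process model with an initial configuration. It is *fresh* if $\mathcal I$ is empty, and *acyclic* if its multigraph is.

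**Execution.** An execution is a finite sequence of steps of two kinds.

- *Traversal.* An instance with record $r$ follows a transition $t$ leaving its place. This requires $E_t$ to hold in the current database together with $\mathit{In}(r)$. All results of $W_t$ over these facts are inserted.
- *Start.* A new instance is put on $\mathit{start}$. Its record is arbitrary, except that its timestamp must be at least the current time. That timestamp becomes the current time.

Instances are never removed. An execution *produces* the facts of its last database. Since conditions are positive, a transition that is enabled for an instance stays enabled.

Traversals do not depend on the current time. We may therefore start all new instances first, in the order of their timestamps. So time only requires that new records have timestamps $\ge\tau_0$.

**Record Formats.** A *format* $\mathcal F$ consists of the attributes $1,\dots,n$ of $\mathit{In}$, a *sort* for each attribute, and a set of *keys*. Keys are nonempty sets of attributes, and no key contains another. A key is *simple* if it has one attribute, and *composite* otherwise.

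An MDBP and a query *have format* $\mathcal F$ if the positions of their database relations are also given sorts, possibly additional ones, so that within each condition, rule and query every variable occurs at positions of one sort only. Sorts restrict joins, not constants. With a single sort they impose no restriction.

An execution is *legal* if no two of its instances have records that agree on all attributes of a key. We assume that the initial instances satisfy this requirement. The model of [14] is the case of one sort and no keys.

## 3 The Query Stability Problem

**Definition 1 (Stability).** A conjunctive query $Q$ over the database relations is *stable* in $\mathcal B$ if $Q(\mathcal D')=Q(\mathcal D)$ for the last database $\mathcal D'$ of every legal execution.

**Definition 2 (Flat Formats).** A key *splits a sort* if an attribute in the key and an attribute outside it have the same sort. A format is *flat* if no key splits a sort and at most one key is composite.

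**Complexity Measures.** In *data* complexity only the database varies, and in *process* complexity only the process model. In *combined* complexity, all of $\mathcal B$ and $Q$ vary. Upper bounds hold for every choice of the fixed components, and lower bounds for some choice. The format is fixed unless we say that it varies with the process.

**Theorem 3 (Classification).** *For every format, stability of conjunctive queries in positive MDBPs has the complexity given in Table 1. The lower bounds hold already for fresh acyclic MDBPs and a query consisting of one nullary atom.*

| Format | Data | Process, combined | Process, combined (format varies) | Source |
|---|---|---|---|---|
| no keys | PTime | ExpTime | ExpTime | [14] |
| flat, has keys, all simple | coNP | ExpTime | ExpTime | Sect. 6 |
| flat, one composite key | ExpTime | ExpTime | 2ExpTime | Sect. 7 |
| not flat | undecidable | undecidable | undecidable | Sect. 4 |

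*Table 1. Complexity of stability in positive MDBPs. Each class denotes completeness.*

Two consequences concern minimal changes to the unsorted model of [14].

**Corollary 4.** *Consider positive MDBPs with one sort, and conjunctive queries.*

*a) If distinct instances must have distinct records, then stability is ExpTime-complete in data complexity for every record length $n\ge2$. It is 2ExpTime-complete in process complexity if $n$ varies.*

*b) If instead the timestamp of a new instance must be strictly greater than the current time, then stability is undecidable in data complexity, already for $n=2$.*

**Conventions for Lower Bounds.** We use fresh MDBPs with $\tau_0=1$ and the query $Q\leftarrow\mathit{Goal}$. The fact $\mathit{Goal}$ is initially absent, so $Q$ is unstable iff a legal execution produces it. Unless stated otherwise, the records we construct consist of positive integers, which are admissible in every attribute. A *new* value is an integer greater than $2$ that has not been used before.

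We write $\mathit{In}[i{:}X,\ j{:}Y,\ J{:}c]$ for the atom with $X$ at attribute $i$, $Y$ at attribute $j$, and $c$ at all attributes in $J$. Its other arguments are distinct variables that occur nowhere else. When we specify a record in this way, the remaining attributes receive new values. Since keys are pairwise incomparable, we have:

> $(\ast)$ If the attributes on which two records agree form a proper subset of a key, then these records violate no key.

The *one-step process* of a set of rules has the places $\mathit{start}$ and $\mathit{end}$. For each rule it has one transition from $\mathit{start}$ to $\mathit{end}$, with condition $\mathit{true}$. Thus each instance fires at most one rule.

Rules without $\mathit{In}$ are *auxiliary*. They can be fired as often as we like, by instances whose records consist of new values. Hence every legal execution extends to one whose database is closed under the auxiliary rules. In particular, stability is ExpTime-hard in process complexity for every format, since Datalog evaluation is ExpTime-hard in the program [8].

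## 4 Undecidable Formats

In a format that is not flat, a process can build paths on which each node has only one labeled successor. Context-free grammars can then be run along these paths, as in the classical undecidability proofs for Datalog [1, 15].

**Building Paths.** Let $c$ range over the letters $a,b$ and an end marker $e$.

*Case 1: a key $K$ splits a sort.* Choose $i\in K$ and $j\notin K$ of the same sort, and take the rules
$$\mathit{Edge}_c(X,Y)\leftarrow \mathit{In}[i{:}X,\ j{:}Y,\ K\setminus\{i\}{:}1].$$

*Case 2: there are distinct composite keys $K,K'$.* Choose $i\in K\setminus K'$ and $j\in K'\setminus K$, and take the rules
$$
\begin{aligned}
\mathit{Out}_c(X,Y)&\leftarrow \mathit{In}[i{:}X,\ j{:}Y,\ K\setminus\{i\}{:}1],\\
\mathit{Back}(Y,X)&\leftarrow \mathit{In}[i{:}X,\ j{:}Y,\ K'\setminus\{j\}{:}2],\\
\mathit{Edge}_c(X,X')&\leftarrow \mathit{Out}_c(X,Y),\ \mathit{Back}(Y,X').
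\end{aligned}
$$

In both cases the rules respect the sorts. We read $\mathit{Edge}_c(x,x')$ as an edge labeled $c$.

**Lemma 5.** *In every legal execution of the one-step process of these rules, each value has at most one outgoing labeled edge. For every nonempty word, some legal execution produces a path labeled by that word.*

*Proof.* For each $x$, at most one instance has $x$ at $i$ and $1$ on the rest of $K$. This instance fires at most one rule, which proves the first claim in Case 1. In Case 2 it shows that at most one pair $(c,y)$ satisfies $\mathit{Out}_c(x,y)$. By the key $K'$, at most one $x'$ satisfies $\mathit{Back}(y,x')$.

For the second claim, let the word be $c_0\cdots c_m$ and choose new values $x_0,\dots,x_{m+1}$. In Case 1, use one record for each fact $\mathit{Edge}_{c_h}(x_h,x_{h+1})$. Any two of these records agree exactly on $K\setminus\{i\}$.

In Case 2, also choose new values $y_0,\dots,y_m$. Use one record for each fact $\mathit{Out}_{c_h}(x_h,y_h)$ and one for each fact $\mathit{Back}(y_h,x_{h+1})$. Two records of the same kind agree exactly on $K\setminus\{i\}$ or on $K'\setminus\{j\}$. Records of different kinds agree on at most one attribute, which is $i$ or $j$. Since $K$ and $K'$ are composite, $(\ast)$ applies to every pair. ∎

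**Running Grammars.** It is undecidable whether two context-free grammars over $\{a,b\}$ generate a common nonempty word [3]. We may assume Chomsky normal form and disjoint sets of nonterminals. The database stores productions $A\to BC$ as $\mathit{Bin}(A,B,C)$ and productions $A\to c$ as $\mathit{Term}_c(A)$. It stores the start symbols in $\mathit{Root}_1$ and $\mathit{Root}_2$. We add the auxiliary rules
$$
\begin{aligned}
\mathit{Der}(A,X,X')\leftarrow{}& \mathit{Term}_c(A),\ \mathit{Edge}_c(X,X')\qquad(c\in\{a,b\}),\\
\mathit{Der}(A,X,X'')\leftarrow{}& \mathit{Bin}(A,B,C),\ \mathit{Der}(B,X,X'),\ \mathit{Der}(C,X',X''),\\
\mathit{Goal}\leftarrow{}& \mathit{Root}_1(A),\ \mathit{Der}(A,X,X_1),\ \mathit{Edge}_e(X_1,X_1'),\\
&\mathit{Root}_2(B),\ \mathit{Der}(B,X,X_2),\ \mathit{Edge}_e(X_2,X_2').
\end{aligned}
$$

**Theorem 6 (Undecidability).** *For every format that is not flat, stability in positive fresh acyclic MDBPs is undecidable in data complexity and in process complexity.*

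*Proof.* If both grammars generate $u$, produce a path labeled $ue$ by Lemma 5. The auxiliary rules then yield $\mathit{Goal}$.

Conversely, suppose that $\mathit{Goal}$ is produced. Then paths labeled $ue$ and $ve$ leave the same value, where the first grammar generates $u$ and the second generates $v$. By Lemma 5, one label is a prefix of the other. Since $e$ occurs in neither $u$ nor $v$, we have $u=v$.

The process depends only on the format. For process complexity, turn the database facts into rules with empty bodies. ∎

Corollary 4b follows from Case 1 with $n=2$ and the timestamp as the key. Executions with strictly increasing start times are legal for this key. The executions constructed above use distinct timestamps greater than $\tau_0$.

## 5 Flat Formats

In this section the format has at least one key, so distinct instances have distinct records. We first replace executions by static objects, called plans. We then show that a derivation needs to remember only a small part of a plan.

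**Timetables.** We describe an instance by the first traversal of each transition, refining the distinction between critical and safe steps in [14]. Steps are ordered by rational numbers, called *moments*. Moments are unrelated to timestamps.

A *timetable from place $p$* is a possibly empty sequence $(t_1,s_1),\dots,(t_k,s_k)$ of distinct transitions with moments $s_1<\dots<s_k$. We require that $t_1$ leaves $p$, and that the source of $t_{i+1}$ is reachable from the target of $t_i$ using only $t_1,\dots,t_i$.

Put $s_{k+1}=\infty$. The timetable *allows $t$ at $s$ in phase $i$* if one of the following holds:

1. $(t,s)=(t_i,s_i)$;
2. $s_i<s<s_{i+1}$, and $t$ lies on a closed walk through the target of $t_i$ that uses only $t_1,\dots,t_i$.

An *entry* is a record with a timetable. A *plan* is a finite set of entries with three properties:

- No two entries agree on a key.
- Each initial instance has an entry with its record and a timetable from its place.
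- Every other entry has a timestamp $\ge\tau_0$ and a timetable from $\mathit{start}$.

**Encoding into Horn Clauses.** A *timed fact* $A@s$ says that $A$ is present before moment $s$. For a set $G$ of facts, $G@s$ denotes the timed facts $A@s$ with $A\in G$. Every plan has the clauses $A@s\leftarrow$ for all $A\in\mathcal D$ and all $s$. An entry with record $r$ contributes all clauses
$$A@s'\leftarrow G@s,\ G_1@s_1,\ \dots,\ G_i@s_i$$
that satisfy the following for some transition $t$:

- The timetable allows $t$ at $s$ in phase $i$, and $s<s'$.
- Some valuation of $W_t$ for $r$ has head $A$ and database atoms $G$ in its body.
- For each $h\le i$, some valuation of $E_{t_h}$ for $r$ has database atoms $G_h$.

Here a valuation *for $r$* satisfies the comparisons and maps all $\mathit{In}$-atoms to $\mathit{In}(r)$. A plan *derives* the timed facts that follow from its clauses.

**Lemma 7.** *A finite set $W$ of facts is produced by a legal execution iff some plan derives, for each $A\in W$, a timed fact $A@s$. Given such a plan, the execution can be chosen with one instance per entry.*

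*Proof.* Given an execution, number its steps. Let the timetable of each instance list its first traversals with their step numbers. This yields a plan.

Every traversal is allowed at its step number. For first traversals this is (1). Suppose that an instance repeats $t$ at step $s$, where $s_i<s<s_{i+1}$. Its walk from the first traversal of $t$ until just before step $s$ is closed. This walk contains $t$ and $t_i$ and uses only $t_1,\dots,t_i$, so (2) holds. By induction on $s$, the plan derives $A@s$ whenever $A$ is present before step $s$. Take $s$ beyond the last step.

Conversely, fix finite derivations for the facts in $W$. For each entry, let $i^*$ be the largest phase used by one of its clauses in these derivations, or $0$ if there is none. Start the new instances and schedule the following events.

- At moment $s_h$, for each $h\le i^*$, the instance walks to the source of $t_h$ along $t_1,\dots,t_{h-1}$ and traverses $t_h$.
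- For each clause used that relies on (2), at its moment $s$ the instance goes once around the closed walk.

Perform the events in the order of their moments, breaking ties arbitrarily. Between its events in phase $i$, an instance is at the target of $t_i$.

We use induction over the finitely many moments involved. The claim for $s$ is that all events before $s$ can be performed, and that afterwards $A$ is present for every $A@s$ in the derivations.

A traversal of $t_h$ at $s_h$ is enabled because a clause of phase $i^*$ has the premises $G_h@s_h$. All other traversals repeat transitions that were enabled earlier, and hence still are. The event belonging to a clause traverses $t$ when $G$ is present, so it writes $A$, and it does so before $s'$. ∎

**Renamings.** From now on, a *value* is a constant together with the sort of the position at which it stands. Let $C$ contain all constants of $\mathcal B$ and $Q$, including $\tau_0$, taken with every sort. The other constants fall into *regions*. One region is the rest of $\mathit{dom}$. The others are the open intervals into which the timestamps in $C$ cut $\mathbb Q^+$. Every region is infinite.

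A *renaming* has one permutation of the constants for each sort, fixing $C$ and preserving every region. It also has an order-preserving bijection of the moments. Renamings map plans to plans. They map clauses to clauses, because each variable has one sort and comparisons involve only constants from $C$.

**Local Derivations.** Write $\mathit{val}(\cdot)$ for the set of values in a fact or in the records of some entries. A set of values *pins* an entry if, for some key, it contains all values of the entry on that key.

For a plan $\pi$ and a finite set $X$ of values, let $\pi|X$ be the least $\sigma\subseteq\pi$ that contains every entry of $\pi$ pinned by $C\cup X\cup\mathit{val}(\sigma)$. It contains the initial instances and is therefore a plan. From the definition,
$$(\pi|Y)|X=\pi|X\qquad\text{whenever }X\subseteq Y.\tag{R}$$
For a timed fact $\varphi$, we abbreviate $\pi|\mathit{val}(\varphi)$ to $\pi|\varphi$. We call $(\pi|\varphi,\varphi)$ a *situation*.

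An *inference* is a plan $\rho$ together with one of its clauses $\varphi\leftarrow\varphi_1,\dots,\varphi_l$. Its premises are the situations $(\rho|\varphi_h,\varphi_h)$, and its conclusion is $(\rho|\varphi,\varphi)$.

Let $\mathcal L_0=\emptyset$. Let $\mathcal L_{d+1}$ consist of the conclusions of all inferences with premises in $\mathcal L_d$, and put $\mathcal L=\bigcup_d\mathcal L_d$. Every stage $\mathcal L_d$ is closed under renamings.

Different inferences may use incompatible plans. The next lemma shows that these plans can be renamed and combined.

**Lemma 8 (Locality).**

*a) If $\pi$ derives $\varphi$, then $(\pi|\varphi,\varphi)\in\mathcal L$.*

*b) If $(\sigma,\varphi)\in\mathcal L$, then every plan $\pi\supseteq\sigma$ is contained in a plan that derives $\varphi$.*

*Proof.* Part a) follows by induction on the derivation, using $\rho=\pi$ throughout.

For b) we use induction on the stage. Let $(\sigma,\varphi)$ be the conclusion of an inference with plan $\rho$ and premises in $\mathcal L_d$. Put $Z=C\cup\mathit{val}(\varphi)\cup\mathit{val}(\sigma)$.

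Since regions are infinite, some renaming fixes $Z$ and all moments and sends all other values of $\rho$ outside $\mathit{val}(\pi)$. Applying it to the inference leaves the conclusion unchanged and keeps the premises in $\mathcal L_d$. So we may assume $\mathit{val}(\rho)\cap\mathit{val}(\pi)\subseteq Z$.

Then $\pi\cup\rho$ is a plan. To see this, suppose that $e\in\rho$ and $e'\in\pi$ agree on a key. Their values on this key lie in $Z$, so $Z$ pins $e$. Hence $e\in\rho|\varphi=\sigma\subseteq\pi$, and therefore $e=e'$.

The plan $\pi\cup\rho$ contains every $\rho|\varphi_h$. By the induction hypothesis, we can extend it successively to derive $\varphi_1,\dots,\varphi_l$. The result contains $\rho$, so it derives $\varphi$. ∎

**Test.** A *test* consists of a plan $\rho$, a valuation of $Q$, and timed versions $\varphi_1,\dots,\varphi_l$ of the resulting body facts. The valuation must satisfy the comparisons of $Q$ and give an answer outside $Q(\mathcal D)$. The test *succeeds* if every $(\rho|\varphi_h,\varphi_h)$ is in $\mathcal L$.

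Conjunctive queries can only gain answers. Hence, by Lemmas 7 and 8, $Q$ is unstable iff some test succeeds.

In an inference we may replace $\rho$ by $\rho|Y$, where $Y$ contains the values of the clause and of the entry contributing it, if any. By (R), this changes neither the premises nor the conclusion. The same applies to a test, with $Y$ the values of its facts. We consider only inferences and tests that are *trimmed* in this way. Flatness is needed only to bound their size.

**Lemma 9.** *Let the format be flat and let $z=|C\cup X|$.*

*a) If all keys are simple, then $\pi|X$ consists of the entries pinned by $C\cup X$, and each value pins at most one entry.*

*b) If $K$ is the composite key, then $\pi|X$ has at most $z+((n+1)z)^{|K|}$ entries.*

*Proof.* The attribute of a simple key is the only attribute of its sort. Therefore a value pins at most one entry through a simple key. If the value occurs in an entry $e$, it can pin only $e$ in this way.

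Let $\sigma_1$ be the set of entries pinned by $C\cup X$ through simple keys. It has at most $z$ members, and its values pin no further entry through a simple key. This proves a).

For b), let $Z_1=C\cup X\cup\mathit{val}(\sigma_1)$, so that $|Z_1|\le(n+1)z$. Let $\sigma_2$ consist of the entries pinned by $Z_1$ through $K$. There are at most $|Z_1|^{|K|}$ of them.

A value of $\sigma_2$ outside $Z_1$ stands at an attribute outside $K$, so its sort does not occur in $K$. It thus helps to pin nothing through $K$. As before, it pins no further entry through a simple key. Hence $\pi|X=\sigma_1\cup\sigma_2$. ∎

**Theorem 10.** *For flat formats with at least one key, stability of conjunctive queries in positive MDBPs is in 2ExpTime, even if the format is part of the input. It is in ExpTime if the format is fixed or all keys are simple.*

*Proof.* Let $N$ be the input size. The set $C$, each clause, and each valuation of $Q$ have size polynomial in $N$. Let $w$ be the bound from Lemma 9 on the number of entries in a trimmed inference or test. Then $w\le2^{\mathrm{poly}(N)}$, and $w\le\mathrm{poly}(N)$ in the two special cases.

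Up to renaming, an inference or test is determined by:

- its relation symbols and transitions;
- for each value, its identity if it is in $C$, and its region otherwise;
- the equalities between values, and the relative order of the moments.

This description has length $\mathrm{poly}(w+N)$. We enumerate all descriptions and keep the valid ones. Whether two situations are renamings of each other can be checked by trying all bijections between their entries.

We can thus compute the stages $\mathcal L_d$ up to renaming until they stop growing, and then examine all tests. This takes time $2^{\mathrm{poly}(w+N)}$. ∎

## 6 Formats with Simple Keys

With simple keys, the only expensive decision is what happens to the instances that have a key value occurring in the input.

**Theorem 11.** *For every flat format that has keys, all of them simple, stability of conjunctive queries in positive MDBPs is coNP-complete in data complexity.*

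*Proof. Upper bound.* Call $\pi|\emptyset$ the *core* of $\pi$. By Lemma 9a it has at most $|C|$ entries. By (R), the premises and the conclusion of an inference have the same core. So the situations in $\mathcal L$ with a given core $\kappa$ can be computed from the inferences with core $\kappa$ alone.

To verify instability, guess $\kappa$ up to renaming. By Lemma 9a, the plan $\pi|X$ has at most $|X|$ entries outside its core. As process and query are fixed, a trimmed inference or test consists of $\kappa$ and boundedly many further entries, values and moments.

Each of these values is in $C\cup\mathit{val}(\kappa)$ or is another element of some region. Each moment is a moment of $\kappa$ or lies in one of the intervals that these determine. Up to renamings that fix the values and moments of $\kappa$, there are therefore polynomially many inferences and tests. Two situations can be compared by trying the boundedly many bijections between their entries outside $\kappa$. The algorithm of Theorem 10 now runs in polynomial time.

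*Lower bound.* Let $\{i\}$ be a key. Take a propositional formula in conjunctive normal form, with clauses numbered $1,\dots,m$ and variables named by new values. Store $\mathit{Pos}(x,h,h+1)$ if $x$ occurs positively in clause $h$, and $\mathit{Neg}(x,h,h+1)$ if it occurs negatively. Add $\mathit{Sat}(1)$ and $\mathit{Last}(m+1)$. Consider the one-step process of
$$
\begin{aligned}
&\mathit{True}(X)\leftarrow\mathit{In}[i{:}X],\qquad \mathit{False}(X)\leftarrow\mathit{In}[i{:}X],\\
&\mathit{Sat}(H')\leftarrow\mathit{Sat}(H),\ \mathit{Pos}(X,H,H'),\ \mathit{True}(X),\\
&\mathit{Sat}(H')\leftarrow\mathit{Sat}(H),\ \mathit{Neg}(X,H,H'),\ \mathit{False}(X),\\
&\mathit{Goal}\leftarrow\mathit{Sat}(H),\ \mathit{Last}(H).
\end{aligned}
$$
A legal execution gives each variable at most one truth value. Every assignment can be produced, using records that agree nowhere. So $\mathit{Goal}$ can be produced iff the formula is satisfiable. ∎

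**A Tractable Case.** Suppose that the format is flat, its only key is the timestamp, and all timestamps in the database are smaller than $\tau_0$. With process, instance part and query fixed, a core then has boundedly many entries. All cores can be tried in turn, so data complexity is in PTime. Compare Corollary 4b, where the key is the same but timestamps may be joined with another attribute of the record.

## 7 Formats with One Composite Key

A composite key lets one new value store a whole word. For a value $x$ and a position $y$, the unique instance for the pair $(x,y)$ chooses the letter of $x$ at $y$. We use such words as configurations of a Turing machine.

**Alternating Machines.** We write a configuration as a word of length $\ell$ over a fixed alphabet $\Gamma$. Its first and last letters are markers $\#$, which the head never visits. Exactly one letter carries the head and the state, and this letter is *accepting*, *existential* or *universal*.

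A configuration has two successors, numbered $b=1,2$. Each inner letter of successor $b$ is obtained by a function $f_b\colon\Gamma^3\to\Gamma$ from the old letter and its two neighbors. Rejection is modeled by looping.

The *winning* configurations form the least set that contains the accepting ones, the existential ones with a winning successor, and the universal ones with both successors winning. An input is accepted if its initial configuration is winning.

Alternating polynomial space equals ExpTime, and alternating exponential space equals 2ExpTime [7]. So one fixed machine accepts an ExpTime-complete language with $\ell$ polynomial in the input length. Another accepts a 2ExpTime-complete language with $\ell=2^p$ and $p$ polynomial.

**Encoding into the Process.** The database contains $\ell$ *cells*, named by new values and arranged in a chain by $\mathit{First}$, $\mathit{Next}$ and $\mathit{Last}$. It contains $\mathit{Init}_\gamma(y)$ if the initial configuration has letter $\gamma$ at cell $y$.

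Let $i,j$ be distinct attributes of the composite key $K$. The *choice rules* are
$$\mathit{Sym}_\gamma(X,Y)\leftarrow\mathit{In}[i{:}X,\ j{:}Y,\ K\setminus\{i,j\}{:}1]\qquad(\gamma\in\Gamma).$$
The *scanning rules*, for all $\alpha,\beta,\gamma\in\Gamma$ and $b\in\{1,2\}$, are
$$
\begin{aligned}
I(X,Y)\leftarrow{}&\mathit{First}(Y),\ \mathit{Sym}_\#(X,Y),\\
I(X,Y')\leftarrow{}&I(X,Y),\ \mathit{Next}(Y,Y'),\ \mathit{Init}_\gamma(Y'),\ \mathit{Sym}_\gamma(X,Y'),\\
\mathit{Initial}(X)\leftarrow{}&I(X,Y),\ \mathit{Last}(Y),\\
S_b(X,X',Y)\leftarrow{}&\mathit{First}(Y),\ \mathit{Sym}_\#(X,Y),\ \mathit{Sym}_\#(X',Y),\\
S_b(X,X',Y')\leftarrow{}&S_b(X,X',Y),\ \mathit{Next}(Y,Y'),\ \mathit{Next}(Y',Y''),\\
&\mathit{Sym}_\alpha(X,Y),\ \mathit{Sym}_\beta(X,Y'),\ \mathit{Sym}_\gamma(X,Y''),\\
&\mathit{Sym}_{f_b(\alpha,\beta,\gamma)}(X',Y'),\\
\mathit{Step}_b(X,X')\leftarrow{}&S_b(X,X',Y),\ \mathit{Next}(Y,Y'),\ \mathit{Last}(Y'),\ \mathit{Sym}_\#(X',Y'),\\
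\mathit{Has}_\gamma(X)\leftarrow{}&\mathit{Next}(Y,Y'),\ \mathit{Sym}_\gamma(X,Y).
\end{aligned}
$$
The *acceptance rules* are
$$
\begin{aligned}
\mathit{Win}(X)&\leftarrow\mathit{Has}_\gamma(X)&&(\gamma\text{ accepting}),\\
\mathit{Win}(X)&\leftarrow\mathit{Has}_\gamma(X),\mathit{Step}_b(X,X'),\mathit{Win}(X')&&(\gamma\text{ existential}),\\
\mathit{Win}(X)&\leftarrow\mathit{Has}_\gamma(X),\mathit{Step}_1(X,X_1),\mathit{Step}_2(X,X_2),\mathit{Win}(X_1),\mathit{Win}(X_2)&&(\gamma\text{ universal}),\\
\mathit{Goal}&\leftarrow\mathit{Initial}(X),\mathit{Win}(X).
\end{aligned}
$$
The $X$-variables have the sort of $i$, and the $Y$-variables have the sort of $j$.

**Lemma 12.** *The one-step process of these rules has a legal execution producing $\mathit{Goal}$ iff the machine accepts.*

*Proof.* Consider a legal execution. By the key $K$, for each pair $(x,y)$ at most one fact $\mathit{Sym}_\gamma(x,y)$ is produced. Say that $x$ *spells* the word $u$ if $\mathit{Sym}_{u_y}(x,y)$ is produced for every cell $y$. Induction along the chain of cells gives two properties.

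1. If $\mathit{Initial}(x)$ is produced, then $x$ spells the initial configuration.
2. If $x$ spells a reachable configuration $u$ and $\mathit{Step}_b(x,x')$ is produced, then $x'$ spells successor $b$ of $u$.

Property 2 holds because the letters of $x$ are unique, so all windows read from $x$ are windows of $u$. For the same reason, $\mathit{Has}_\gamma(x)$ implies that $\gamma$ occurs in $u$.

Now let $x$ spell a reachable configuration $u$. By induction on the derivation, $\mathit{Win}(x)$ implies that $u$ is winning. So $\mathit{Goal}$ implies acceptance.

Conversely, choose a new value $x_u$ for every reachable configuration $u$. For every cell $y$, start one instance that writes $\mathit{Sym}_{u_y}(x_u,y)$. Any two of these records agree on a proper subset of $K$, so the execution is legal by $(\ast)$.

Close the database under the auxiliary rules. This yields $\mathit{Initial}$ for the initial configuration, all successor facts, and $\mathit{Win}(x_u)$ for every winning $u$. If the machine accepts, it yields $\mathit{Goal}$. ∎

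**Data and Process Complexity.** The process above is fixed. With longer records, it can address exponentially many cells.

**Theorem 13.** *Consider stability of conjunctive queries in positive MDBPs.*

*a) For every flat format with a composite key, it is ExpTime-complete in data complexity.*

*b) If the flat format varies with the process, it is 2ExpTime-complete in process complexity. Hardness holds with one sort and the entire record as the only key.*

*Proof.* The upper bounds are Theorem 10. Lemma 12 gives hardness in a).

For b), let $\ell=2^p$ and represent cells by $p$-tuples over constants $0,1\in\mathit{dom}$. Replace each cell variable by a tuple of $p$ variables. The choice rules become $\mathit{Sym}_\gamma(X,\bar Y)\leftarrow\mathit{In}(\bar Y,X)$, so configurations are named by timestamps.

The database is empty, and auxiliary rules compute the cell relations. Rules with empty bodies give $\mathit{Bit}(0)$, $\mathit{Bit}(1)$, $\mathit{First}$ and $\mathit{Last}$. They also give the $\mathit{Init}$-facts for the last cell and for all cells up to and including the first blank $\sqcup$. For $0\le h<p$, with $\bar Z=Z_1,\dots,Z_h$, we add
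$$\mathit{Next}(\bar Z,0,1,\dots,1;\ \bar Z,1,0,\dots,0)\leftarrow\mathit{Bit}(Z_1),\dots,\mathit{Bit}(Z_h).$$
The remaining blanks are supplied by
$$\mathit{Init}_\sqcup(\bar Y')\leftarrow\mathit{Init}_\sqcup(\bar Y),\ \mathit{Next}(\bar Y,\bar Y'),\ \mathit{Next}(\bar Y',\bar Y'').$$
These rules have polynomial total size and derive exactly the intended cell relations. The proof of Lemma 12 applies unchanged. ∎

This proves Corollary 4a and completes the proof of Theorem 3.

## 8 Limits of Abstraction

The abstraction principle of [14] confines new records to the constants of the input and linearly many further values. With keys, no polynomial number of values suffices.

**Theorem 14.** *Fix a flat format with at least one key. Put $g(m)=2^{2^m}$ if it has a composite key, and $g(m)=2^m$ otherwise.*

*a) For a fixed positive process model and conjunctive query, instability on an input of size $N$ is witnessed by a legal execution with at most $g(\mathrm{poly}(N))$ instances.*

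*b) There are a positive acyclic process model and databases $\mathcal D_m$ with $O(m)$ facts such that, in the resulting fresh MDBP, the query $Q\leftarrow\mathit{Goal}$ is unstable, but every legal execution that changes it has more than $g(m)$ distinct values in its records.*

*Proof.* a) Let $l$ bound the number of premises of an inference, and let $w$ be as in Theorem 10. For a situation in $\mathcal L_d$, the construction in Lemma 8b adds at most $w(l+1)^d$ entries, by induction on $d$.

The number of stages needed is at most the number of situations up to renaming, which is $2^{\mathrm{poly}(N)}$. If all keys are simple, we count only situations with the core of the successful test, up to renamings fixing that core. There are polynomially many, by the proof of Theorem 11. Now apply Lemma 8b to each fact of the test, and then apply Lemma 7.

b) Choose a key $K$ and an attribute $i\in K$. We use a one-step process together with an extra path of two transitions from $\mathit{start}$ to $\mathit{end}$. Their conditions are $\mathit{true}$, and their rules are, in this order,
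$$
\begin{aligned}
\mathit{Before}(X',X)&\leftarrow\mathit{Seen}(X'),\ \mathit{In}[i{:}X,\ K\setminus\{i\}{:}1],\\
\mathit{Seen}(X)&\leftarrow\mathit{In}[i{:}X,\ K\setminus\{i\}{:}1].
\end{aligned}
$$
For each $x$, at most one instance $o_x$ matches this $\mathit{In}$-atom. A fact $\mathit{Before}(x',x)$ is written by the first traversal of $o_x$, after both traversals of $o_{x'}$. Hence $\mathit{Before}$ is acyclic in every legal execution. Running such instances one after another, with new values, legally produces $\mathit{Before}$-paths of any length.

Add the auxiliary rules
$$
\begin{aligned}
\mathit{Far}(Z,X,X')&\leftarrow\mathit{Last}(Z),\ \mathit{Before}(X,X'),\\
\mathit{Far}(Z,X,X'')&\leftarrow\mathit{Next}(Z,Z'),\ \mathit{Far}(Z',X,X'),\ \mathit{Far}(Z',X',X''),\\
\mathit{Goal}&\leftarrow\mathit{First}(Z),\ \mathit{Far}(Z,X,X').
\end{aligned}
$$
Let $\mathcal D_m$ be a chain with $m$ edges. Then $\mathit{Goal}$ is derivable iff $\mathit{Before}$ has a path of length $2^m$. By acyclicity, the values on such a path are distinct. This settles the case of simple keys.

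If $K$ is composite, take a deterministic machine that counts to $2^m$ on $O(m)$ cells and then accepts. Include its database, choice rules and scanning rules from Section 7. In the three rules above, replace $\mathit{First}$ by $\mathit{Initial}$, $\mathit{Next}$ by $\mathit{Step}_1$, and $\mathit{Last}$ by $\mathit{Has}_\gamma$ for each accepting $\gamma$.

Suppose that $z$ spells a reachable configuration from which the machine first accepts after $d$ steps. By property 2 in Lemma 12 and induction on $d$, a fact $\mathit{Far}(z,x,x')$ implies a $\mathit{Before}$-path of length at least $2^d$. For the initial configuration $d\ge2^m$, which gives the lower bound.

Finally, $\mathit{Goal}$ can be produced by spelling the run and building a sufficiently long $\mathit{Before}$-path on other new values. A record from the first part and a record from the second agree only on $K\setminus\{i,j\}$, so this execution is legal by $(\ast)$. ∎

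## 9 Related Work

The model, the stability problem and the first row of Table 1 are due to Savković, Marengo and Nutt [14]. They obtain undecidability from negation and do not constrain the records of different instances. Our results concern an extension of their model and do not contradict theirs.

Among data-centric approaches, data-centric dynamic systems [2] support constraints and new values. There, decidability rests on bounding the values in a state or in a run. Hierarchical artifact systems [9] allow keys and foreign keys in a read-only database and restrict how evolving data is accessed. Flat formats bound neither the number of values nor the recursion over written relations.

The closest techniques come from the static analysis of Datalog. Abiteboul and Hull [1] proved undecidability results for Datalog over inputs with functional dependencies, and Shmueli [15] used grammars to show that equivalence is undecidable. Section 4 reuses this method. Its contribution is to carry it out for every format that is not flat, whatever other keys are present. Further undecidability results under constraints appear in [12] and, for certain answers under keys and foreign keys, in [5].

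On the decidable side, Halevy, Mumick, Sagiv and Shmueli [10] treat satisfiability of Datalog with negated input relations. They attach finite descriptions of the input to derived atoms, and our situations follow this idea. Evaluation over order types is standard in constraint databases [11]. Lemma 8 is an amalgamation argument, a method brought to database-driven systems by Bojańczyk, Segoufin and Toruńczyk [4]. Our additions are the timetables, which account for interleaving and cycles, and the closure under keys with its size bound.

Functional dependencies are a known source of nondeterministic choice in logic programs [13]. Using values as names of sets to reach ExpTime in the data is known from existential rules [6]. In Section 7 both effects arise from a ban on duplicate records alone.

## 10 Discussion and Conclusion

**Discussion.** The lower bounds for formats with keys in Table 1 use two places, trivial conditions and no comparisons. Excluding cycles, deadlines or pending instances therefore does not help. With a composite key, the time hierarchy theorem also excludes any encoding by a fixed stratified Datalog program over data computed in polynomial time. Keys do not affect the closed variants of [14], in which no instance is started.

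**Contributions.** For conjunctive queries and positive MDBPs, we have (1) identified the flat formats as exactly the decidable ones, (2) determined the data, process and combined complexity of every format, and (3) shown that witnesses of instability grow exponentially or doubly exponentially in the worst case once a flat format has keys.

**Open Questions.** We have not classified instance and query complexity. It is also open how the classification extends from keys to arbitrary functional dependencies on records. Finally, our lower bounds choose a hard process for each format. It would be useful to recognize the individual processes for which keys make no difference to stability, since the Datalog encodings of [14] still apply to them.
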